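# Separating Tasks with Higher-Order Affinities: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order task affinities are used to decide which tasks should share a model. The main theorem of Li, Ju, Sharma, and Zhang (KDD 2023) asserts that, in a planted linear model on a graph, the affinity matrix has one block for each group of tasks. We show that this theorem is false as stated. On an example with four tasks, its conclusion fails however many nodes and task subsets are sampled. We then give a short proof of a corrected theorem. The proof rests on one identity: the mean affinity matrix is a multiple of a squared distance matrix, plus row and column offsets. We obtain the block structure for the original scores under a sharp additional condition, which disappears for subsets of size two. We also obtain it for every nontrivial subset size, without that condition, after an explicit shift of each column. The published number of subsets and scale of separation also need correcting, and we show that these changes are necessary.

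## 1 Introduction

If we train models on random subsets of tasks, can their losses tell us which tasks belong together? Li, Ju, Sharma, and Zhang [1] build a task grouping method on this idea. They sample subsets of $\alpha$ tasks and define the affinity score $\theta_{i,j}$ as the average loss of task $i$ over the subsets containing $i$ and $j$. Their main theorem concerns tasks that form well-separated groups. It says that $\theta_{i,j}$ is smaller, by a fixed margin, when $j$ lies in the group of $i$.

Our goal is a simpler proof of this guarantee. The published statement has a counterexample, so we cannot prove it at its stated strength. The reason is that two unrelated tasks can pull a shared model in opposite directions. Their effects cancel, and each then looks like a better partner for $i$ than an exact copy of $i$. We compute this effect exactly, which shows when the guarantee holds and how to restore it otherwise.

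**Approach.** We write each loss as a linear function of the squared distances between tasks. Averaging over subsets then needs only linearity of expectation, and sampling errors pass through by the triangle inequality. The argument in [1] uses two matrix Bernstein bounds, a perturbation bound for inverse matrices, and an estimate of cross terms. Ours needs none of these, and uses only scalar tail bounds.

**Summary of Contributions.** First, we refute the published statement and locate the faulty step (Proposition 2). Second, we determine every difference between off-diagonal scores in a row up to a small error, with no more labeled nodes than [1] asks for (Theorem 4(i)). Third, we deduce the block structure for the original and the shifted scores (Theorem 4(ii) and (iii)).

**Organization.** Section 2 reviews related work. Section 3 gives the model and the counterexample, and Section 4 defines the shift. Section 5 proves the identity and states the theorem. Appendix A proves the theorem, and Appendix B explains why its hypotheses are needed.

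## 2 Related Work

### 2.1 Task affinities

Standley et al. [2] and Fifty et al. [3] group tasks using pairwise affinities. Li, Nguyen, and Zhang [4] fit linear surrogates to the losses of random task subsets, and Li, Sharma, and Zhang [5] speed up the computation of higher-order scores.

The closest work is [1], and we know of no other argument for its theorem. We take three ideas from it: splitting the loss by orthogonal projection, pairing subsets that differ in one task, and treating node sampling and subset sampling separately. We do not rely on any of its lemmas.

### 2.2 Data valuation and centering

Ghorbani, Kim, and Zou [6] compute a related subset average in closed form for mean estimation. Wang and Jia [7] analyze averages over the sampled subsets that contain a given point, and our Claim 5 is an argument of the same kind.

The column offset that we find favors tasks near the centroid. This resembles hubness in nearest neighbor search [8], for which centering is a known remedy [9]. Removing row and column offsets from squared distances goes back to classical scaling [10]. Our shift adapts these ideas to affinity scores.

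## 3 Investigating the Block Structure

### 3.1 Setup and background

**Model.** A graph has $N$ nodes, a fixed nonzero diffusion matrix $P\in\mathbb R^{N\times N}$, and features $X\in\mathbb R^{N\times d}$ with independent standard Gaussian entries. Put $Z=PX$. There are $T$ tasks with labels $Y^{(1)},\dots,Y^{(T)}\in[-B,B]^N$, which may depend on $X$.

We observe a uniformly random set $V$ of $m$ nodes, independent of the features and labels. We write $\tilde P$, $\tilde Z$ and $\tilde Y^{(i)}$ for the rows indexed by $V$. The random rows and the bound $B$ follow the appendix of [1]. Let $\Sigma$ and $\tilde\Sigma$ be the orthogonal projections onto the column spaces of $Z$ and $\tilde Z$.

Rescaling $P$ changes neither projection. We therefore normalize $\|P\|_F^2=N$ and write $K=\|P\|\ge1$ for the operator norm. Then $K$ is at most the condition number of $P$. For the normalized Laplacian of a simple graph without isolated nodes, $K\le2$.

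**Scores.** Fix $2\le\alpha<T$. (For $\alpha=T$, all scores in a row coincide.) Training on a set $S$ of tasks means minimizing $\sum_{l\in S}\|\tilde ZW-\tilde Y^{(l)}\|^2$ over $W\in\mathbb R^d$. The fitted vector is the projection of the mean label, so task $i$ has loss

$$
f_i(S)=\frac1m\Big\|\tilde\Sigma\Big(\frac1{|S|}\sum_{l\in S}\tilde Y^{(l)}\Big)-\tilde Y^{(i)}\Big\|^2\in[0,4B^2].
$$

Draw $n$ uniform subsets of size $\alpha$, independently of each other and of the data. Let $n_{i,j}$ be the number that contain both $i$ and $j$, and let $\theta_{i,j}$ be the average of $f_i$ over these. As in the proof in [1], we consider $i\ne j$.

**Assumption 1** ([1])**.** *The tasks are partitioned into groups. The distance $\|\Sigma(Y^{(i)}-Y^{(j)})\|$ is at most $a$ within a group and at least $b$ across groups.*

**The published claim.** We say that $\theta$ has *block structure* if

$$
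\theta_{i,j'}-\theta_{i,j}\ge\varepsilon/2
$$

whenever $i\ne j$ share a group and $j'$ lies outside it. This requires $\varepsilon\le8B^2$. The theorem in Section 6 of [1] asserts block structure with probability $1-\delta$ when Assumption 1 holds, $P$ has full rank, and

$$
m=O\Big(\frac{d^2\log^4d\,\log^2(T/\delta)}{\varepsilon^2}\Big),\quad
n=O\Big(\frac{\log(T/\delta)}{\varepsilon^2}\Big),\quad
b^2-a^2\ge O\Big(\frac{d^4\log^8d\,\log^4(T/\delta)}{\varepsilon^4}\Big).
\tag{1}
$$

Its proof lets the hidden constants depend on $\alpha$, $B$ and the diffusion matrix.

### 3.2 Does separation imply block structure?

**Proposition 2.** *Let $T=4$ and $\alpha=3$. For any vector $y$, give the tasks the labels $0,0,y,-y$ and the groups $\{1,2\},\{3\},\{4\}$. Then Assumption 1 holds with $a=0$ and $b=\|\Sigma y\|$. However, $\theta_{1,3}\le\theta_{1,2}$ for every sample on which both scores are defined.*

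*Proof.* The assumption is immediate. With $q=\|\tilde\Sigma\tilde y\|^2/(9m)$, we have

$$
f_1(\{1,2,3\})=f_1(\{1,2,4\})=q,\qquad f_1(\{1,3,4\})=0.
$$

Hence $\theta_{1,2}=q\ge\theta_{1,3}$. ∎

To meet (1), take $P=I$ and $y=\operatorname{sign}(x)$, where $x$ is the first column of $X$. Then $B=K=1$, and the law of large numbers gives

$$
\frac{\|\Sigma y\|^2}{N}\ge\frac{\|x\|_1^2}{N\|x\|^2}\longrightarrow\frac2\pi .
\tag{2}
$$

So $b^2-a^2\ge N/2$ with probability tending to one. For large $N$ this exceeds the threshold in (1), whatever its constant.

**Where the published proof fails.** Near its end, the proof bounds each inner product $\langle\Sigma(Y^{(l)}-Y^{(i)}),\Sigma(Y^{(j')}-Y^{(j)})\rangle$ from below by $-4B^2$. But $B$ bounds only individual entries. For $(i,j,j',l)=(1,2,3,4)$ above, the inner product is $-b^2$.

## 4 Our Approach

Three constants depending only on $T$ and $\alpha$ will be used throughout:

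$$
r=\frac{\alpha-2}{T-3},\qquad
\beta=\alpha-1+r=1+r(T-2),\qquad
\kappa=\frac{T-\alpha}{\alpha^2(T-2)}.
$$

We set $r=0$ when $\alpha=2$, including when $T=3$. Note that $0\le r\le1\le\beta$ and $0<\kappa\le\alpha^{-2}$.

Define the *shifted scores* by

$$
\theta^*_{i,j}=\theta_{i,j}+\frac rT\sum_{l\ne j}\big((T-1)\theta_{l,j}+\theta_{j,l}\big).
\tag{3}
$$

The shift depends only on the column $j$ and requires no further training. For $\alpha=2$, we have $\theta^*=\theta$.

## 5 Theoretical Analysis

**Notations.** Put

$$
D_{i,j}=\frac1N\big\|\Sigma(Y^{(i)}-Y^{(j)})\big\|^2,\qquad
s_j=\sum_lD_{l,j},\qquad
M_{i,j}=\kappa\,(\beta D_{i,j}-rs_j).
$$

For distinct $i,j,j'$, write $\Delta_l=D_{l,j'}-D_{l,j}$. Since $\Delta_j+\Delta_{j'}=0$ and $\beta-r=\alpha-1$,

$$
M_{i,j'}-M_{i,j}=\kappa\Big((\alpha-1)\Delta_i-r\sum_{l\notin\{i,j,j'\}}\Delta_l\Big).
\tag{4}
$$

Define $\tilde M$ and $\tilde\Delta$ in the same way from $\tilde D_{i,j}=\frac1m\|\tilde\Sigma(\tilde Y^{(i)}-\tilde Y^{(j)})\|^2$. They also satisfy (4).

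**Characterization of the mean scores.** Let $\bar\theta_{i,j}$ be the average of $f_i(S)$ over all subsets of size $\alpha$ containing $i$ and $j$.

**Lemma 3.** *There are numbers $\rho_1,\dots,\rho_T$ such that $\bar\theta_{i,j}=\rho_i+\tilde M_{i,j}$ for all $i\ne j$.*

*Proof.* Let $z_l=\tilde\Sigma\tilde Y^{(l)}/\sqrt m$, and let $\bar z$ be the mean of these vectors over $S$. By Pythagoras, $f_i(S)=f_i(\{i\})+\|z_i-\bar z\|^2$. The squared distance to a mean equals the mean squared distance minus the variance. Writing the variance as a sum over unordered pairs gives

$$
f_i(S)=f_i(\{i\})+\frac1\alpha\sum_{l\in S}\tilde D_{i,l}-\frac1{\alpha^2}\sum_{\{k,l\}\subseteq S}\tilde D_{k,l}.
\tag{5}
$$

Let $S$ be uniform among the subsets containing $i,j$. Exchanging $j$ and $j'$ gives a set $S'$ that is uniform among those containing $i,j'$. If $j'\in S$, then $S'=S$. Otherwise, which has probability $(T-\alpha)/(T-2)$, equation (5) gives

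$$
f_i(S')-f_i(S)=\frac1{\alpha^2}\Big((\alpha-1)\tilde\Delta_i-\sum_{l\in S\setminus\{i,j\}}\tilde\Delta_l\Big).
$$

In this case each $l\notin\{i,j,j'\}$ lies in $S$ with probability $r$. Taking expectations and using (4), we get $\bar\theta_{i,j'}-\bar\theta_{i,j}=\tilde M_{i,j'}-\tilde M_{i,j}$. Thus $\bar\theta_{i,j}-\tilde M_{i,j}$ does not depend on $j$. ∎

**Block structure of the scores.** Row offsets do not affect comparisons within a row. The column offset $-\kappa rs_j$ does, so we must either bound it or remove it.

**Theorem 4.** *Let $2\le\alpha<T$, $0<\delta<1$ and $0<\varepsilon\le8B^2$. Suppose that, for a sufficiently large absolute constant $C$,*

$$
m\ge C\,\frac{B^4K^4d^2\log^2(dT/\delta)}{\varepsilon^2},\qquad
n\ge C\,\frac{T^2}{\alpha^2}\cdot\frac{B^4\log(T/\delta)}{\varepsilon^2}.
$$

*With probability at least $1-\delta$, all scores are defined and the following statements hold.*

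*(i) For all $i\ne j$, we have $|\theta_{i,j}-\rho_i-M_{i,j}|\le\varepsilon/8$. In particular, $\theta_{i,j'}-\theta_{i,j}$ is within $\varepsilon/4$ of (4).*

*(ii) Let $c=\max_{k,l}\|\Sigma(Y^{(k)}-Y^{(l)})\|$. Under Assumption 1, $\theta$ has block structure if*

$$
(\alpha-1)(b^2-a^2)-(\alpha-2)c^2\ge\varepsilon N/\kappa .
\tag{6}
$$

*(iii) Under Assumption 1, $\theta^*$ has block structure if $b^2-a^2\ge\varepsilon N/\kappa$.*

The proof is in Appendix A. The number and sizes of the groups are arbitrary, and $P$ need not have full rank.

**Comparison with the published claim.** For fixed $B$ and $K$, our bound on $m$ saves a factor $\log^2d$ over (1). For fixed $T$ and $\alpha$, our bound on $n$ is the published one. The separation in (1) implies the one in (iii) whenever $\varepsilon N$ is at most of the order of the published threshold. In that range, we recover the published statement for $\alpha=2$, and the same statement for $\theta^*$ for every $\alpha<T$.

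Part (ii) covers, for example, two tight groups at any subset size. Take $b$ to be the smallest distance between the groups, so that $c\le b+2a$. If $a\le b/(10\alpha)$, the left side of (6) is at least $b^2-\alpha(4ab+5a^2)\ge b^2/2$. The original scores then have block structure once $b^2\ge2\varepsilon N/\kappa$.

## 6 Conclusion

In the planted linear model, a higher-order affinity score reflects both the distance between two tasks and the distance of the second task from all the others. The second contribution invalidates the published theorem, and computing it exactly gives a short proof of a corrected one. Our results concern the scores in this model, and make no claim about the spectral clustering step or the experiments of [1]. Whether the shift (3) helps with nonlinear networks remains open.

## A Proof of Theorem 4

**Proof Sketch.** Claim 5 replaces $\theta$ by $\bar\theta$, and Claim 7 replaces $\tilde D$ by $D$. The theorem then follows from Lemma 3 by linearity.

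We use three standard facts.

- **(F1)** [11, Theorem 2]. The mean of $k$ independent variables in $[0,R]$ differs from its expectation by more than $Ru$ with probability at most $2e^{-2ku^2}$.
- **(F2)** [11, Theorem 4]. Consider the sum of $m$ uniform draws from a finite list of reals. The expectation of a continuous convex function of this sum is no larger without replacement than with replacement.
- **(F3)** [12, Theorem 1.1, with $\|Q\|\le\|Q\|_F$]. For a standard Gaussian vector $g$, a square matrix $Q$ and $t\ge1$, we have $\Pr[|g^\top Qg-\operatorname{tr}Q|>t\|Q\|_F]\le2e^{-c_0t}$, where $c_0>0$ is absolute.

**Claim 5.** *With probability at least $1-\delta/2$, all $i\ne j$ satisfy $n_{i,j}>0$ and $|\theta_{i,j}-\bar\theta_{i,j}|\le\varepsilon/16$.*

*Proof.* Condition on the data and on which draws contain $\{i,j\}$. These draws are independent and uniform among such subsets. Put $u=\varepsilon/(64B^2)\le1$. By (F1), the pair fails with conditional probability at most $2e^{-2u^2n_{i,j}}$, a bound that also covers $n_{i,j}=0$.

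The count $n_{i,j}$ is binomial with success probability $p=\frac{\alpha(\alpha-1)}{T(T-1)}\ge\frac{\alpha^2}{2T^2}$. So the pair fails with probability at most

$$
2\big(1-p(1-e^{-2u^2})\big)^n\le2e^{-npu^2/2}.
$$

A union bound over the pairs finishes the proof. ∎

The next claim is a standard symmetrization argument. It allows the labels to depend arbitrarily on $X$.

**Claim 6.** *Let $(\xi_1,\dots,\xi_N)$ be a random vector independent of $V$, with $\mathbb E\,e^{\xi_v^2/(4\sigma^2)}\le2$ for every $v$. Then $\zeta=\frac1m\sum_{v\in V}\xi_v-\frac1N\sum_v\xi_v$ satisfies $\Pr[|\zeta|>3\sigma t/\sqrt m]\le4e^{-t}$ for all $t>0$.*

*Proof.* Condition on the vector, and let $\xi,\xi'$ be independent uniform draws from its entries. By convexity,

$$
\mathbb E\,e^{\lambda(\xi-\mathbb E\xi)}\le\mathbb E\,e^{\lambda(\xi-\xi')}\le\mathbb E\cosh(2\lambda\xi)\le\mathbb E\,e^{2\lambda^2\xi^2}.
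$$

By (F2) and Jensen's inequality,

$$
\mathbb E_V\,e^{\lambda m\zeta}\le\Big(\frac1N\sum_ve^{2\lambda^2\xi_v^2}\Big)^m\le\frac1N\sum_ve^{2m\lambda^2\xi_v^2}.
$$

For $\lambda=\pm1/(\sigma\sqrt{8m})$, the right side has expectation at most $2$. Apply Markov's inequality for each sign. ∎

**Claim 7.** *With probability at least $1-\delta/2$, all $i,j$ satisfy $|\tilde D_{i,j}-D_{i,j}|\le\varepsilon/16$.*

*Proof.* For each pair, let $y=(Y^{(i)}-Y^{(j)})/(2B)\in[-1,1]^N$, and put

$$
H=\frac{Z^\top Z}N,\qquad\tilde H=\frac{\tilde Z^\top\tilde Z}m,\qquad h=\frac{Z^\top y}N,\qquad\tilde h=\frac{\tilde Z^\top\tilde y}m .
$$

Let $t$ be a large absolute multiple of $\log(dT/\delta)$. By a union bound, the following $O(d^2T^2)$ estimates all hold with probability at least $1-\delta/2$.

- Each entry of $\tilde H-\frac1m\|\tilde P\|_F^2\,I$ has absolute value at most $K^2t/\sqrt m$. Indeed, given $V$, it is a centered quadratic form in the entries of $X$. Its matrix has Frobenius norm $\|\tilde P^\top\tilde P\|_F/m\le K^2/\sqrt m$, so (F3) applies. The same bound holds for $H-I$, since $N\ge m$.
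- We have $|\frac1m\|\tilde P\|_F^2-1|\le3K^2t/\sqrt m$. This is Claim 6 with $\sigma=K^2$ for the squared row norms of $P$, which lie in $[0,K^2]$ and average to $1$.
- Each coordinate satisfies $|\tilde h_k-h_k|\le3Kt/\sqrt m$. This is Claim 6 with $\xi_v=y_vZ_{v,k}$ and $\sigma=K$. It applies because $|\xi_v|\le|Z_{v,k}|$ and $Z_{v,k}$ is a centered Gaussian of variance at most $K^2$.

Therefore $\|H-I\|$, $\|\tilde H-I\|$ and $\|\tilde h-h\|$ are all at most $\tau=4K^2dt/\sqrt m$. The hypothesis on $m$ gives $\tau\le\varepsilon/(320B^2)<1$.

Let $q=\|\Sigma y\|^2/N$ and $\tilde q=\|\tilde\Sigma\tilde y\|^2/m$, which both lie in $[0,1]$. With $w=H^{-1/2}h$, we have $q=\|w\|^2$ and $\|h\|^2=w^\top Hw$. Hence $|\,\|h\|^2-q\,|\le\tau$, and likewise $|\,\|\tilde h\|^2-\tilde q\,|\le\tau$. In particular, $\|h\|,\|\tilde h\|\le\sqrt2$. It follows that

$$
|\tilde D_{i,j}-D_{i,j}|=4B^2|\tilde q-q|\le4B^2\big(2\tau+2\sqrt2\,\tau\big)\le\varepsilon/16. \qquad∎
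$$

*Proof of Theorem 4.* Assume the events of Claims 5 and 7.

(i) The entry $M_{i,j}$ is linear in $D$. The absolute values of its coefficients sum to at most

$$
\kappa\big(\beta+r(T-1)\big)=\kappa(2\alpha-3+3r)\le2/\alpha\le1 .
$$

So $|\tilde M_{i,j}-M_{i,j}|\le\varepsilon/16$. Together with Lemma 3 and Claim 5, this proves (i).

For the other two parts, let $i\ne j$ share a group and let $j'$ lie outside it. Then $\Delta_i\ge(b^2-a^2)/N$.

(ii) Every $\Delta_l$ is at most $c^2/N$, and $r(T-3)=\alpha-2$. By (6), the quantity (4) is at least $\varepsilon$. Part (i) gives $\theta_{i,j'}-\theta_{i,j}\ge3\varepsilon/4$.

(iii) Apply the shift (3) to $A_{i,j}=\rho_i+M_{i,j}$. Summing directly,

$$
\sum_{l\ne j}\big((T-1)A_{l,j}+A_{j,l}\big)
=(T-1)\sum_l\rho_l-\kappa r\sum_ls_l+\kappa T\big(\beta-r(T-2)\big)s_j .
$$

Since $\beta-r(T-2)=1$, the shift cancels the column offset. Thus $A^*_{i,j}$ equals $\rho_i+\kappa\beta D_{i,j}$ plus a constant independent of $i$ and $j$.

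The coefficients in (3) are nonnegative and sum to $1+r(T-1)=\beta+r\le2\beta$. So part (i) shows that $\theta^*$ and $A^*$ differ by at most $\beta\varepsilon/4$ in each off-diagonal entry. Therefore

$$
\theta^*_{i,j'}-\theta^*_{i,j}\ge\kappa\beta\Delta_i-\beta\varepsilon/2\ge\beta\varepsilon/2\ge\varepsilon/2. \qquad∎
$$

## B Additional Examples

These examples are not used in the proof. They account for each difference between Theorem 4 and the published claim. In B.1 and B.2, $P=I$ and $y$ is the vector from (2), so that $\|\Sigma y\|^2\ge N/2$ with probability tending to one.

### B.1 The original scores need an extra condition for every $\alpha\ge3$

Take three groups of equal size $g\ge2$, with labels $0$, $-y$ and $3y$. Let $i,j$ have label $0$, and let $j'$ have label $-y$. In units of $\|\Sigma y\|^2/N$, the values of $\Delta_l$ on the three groups are $1$, $-1$ and $7$. The sum in (4) is then $7g-1>\frac73(T-3)$.

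For every $3\le\alpha<T$, the quantity (4) is therefore at most $\kappa(11-4\alpha)/3\le-\kappa/3$ in these units. By Theorem 4(i) with $\varepsilon=\kappa/2$, large samples give $\theta_{i,j'}<\theta_{i,j}$ with high probability.

The left side of (6) is also attained. Suppose that the pairs $\{i,j\}$, $\{i,j'\}$ and $\{j,j'\}$ are at projected distances $a<b\le c$, respectively. Give every other task the label of $j$, and let $j'$ form its own group. Then (4) equals exactly $\kappa/N$ times the left side of (6).

### B.2 The separation must be of order $\varepsilon N$

Take $T=3$, $\alpha=2$, and labels $0,0,\sqrt\varepsilon\,y$. Then $b^2-a^2\ge\varepsilon N/2$. However, $\theta_{1,2}=0$ and $\theta_{1,3}\le\varepsilon/4$ whenever they are defined. So even for pairs, no threshold independent of $N$ suffices. Theorem 4 asks for $4\varepsilon N$ in this case.

### B.3 The number of subsets must be at least $T^2/\alpha^2$

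Suppose there are at least two groups, each with at least two tasks. Then block structure involves every pair of tasks. Each subset covers $\binom\alpha2$ pairs, so the scores can all be defined only if $n\ge\binom T2/\binom\alpha2\ge T^2/\alpha^2$.

### B.4 Full rank cannot replace the dependence on $K$

Take $T=3$, $\alpha=d=2$, and $P=\operatorname{diag}(1,\gamma,\dots,\gamma)$ with $\gamma>0$, before normalization. Let $w,w'$ be orthonormal, with $w$ parallel to the first row of $X$, and put $x=Xw$ and $x'=Xw'$. Then $x'_1=0$, and away from node $1$ the entries of $x$ and $x'$ are independent standard Gaussians. Use the labels $0$, $\operatorname{sign}(x)$ and $\frac12\operatorname{sign}(x')$, with groups $\{1,2\}$ and $\{3\}$.

As $\gamma\to0$, $\Sigma$ tends to the projection onto the span of $x'$ and the first coordinate vector. Letting $N\to\infty$ afterwards gives $D_{1,2}\to0$ and $D_{1,3},D_{2,3}\to1/(2\pi)$ in probability. So $b^2-a^2\ge N/7$ with probability tending to one.

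For fixed $m$, node $1$ is unobserved with probability $1-m/N$. In that case $\tilde x$ lies in the column space of $\tilde Z$. As in (2), $\tilde D_{1,2}\ge1/2$ with high probability when $m$ is large, while $\tilde D_{1,3}\le1/4$ always. Hence $\theta_{1,3}-\theta_{1,2}=(\tilde D_{1,3}-\tilde D_{1,2})/4<0$.
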